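\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\yl}{\underline{y}}
\newcommand{\yu}{\overline{y}}

\begin{document}

\title{Feedback curvature and the asymptotic disturbance threshold for early termination of the distributed biased min-consensus protocol}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The distributed biased min-consensus (DBMC) protocol computes shortest paths by feeding back a local Bellman residual. When the edge weights are disturbed, the known guarantee for the routes obtained by early termination requires an amplitude of order $1/D$ in a hop-count network of depth $D$. We determine how large the amplitude may be before the routes contain loops or long detours, for a general feedback law $\psi$ shared by all nodes. The worst case is taken over continuous disturbances and over directed graphs with weights at least $1$ and depth at most $D$. Suppose that $\psi$ is $C^2$ with positive slope away from the origin and satisfies a mild condition at the origin. Then, as $D\to\infty$, the largest amplitude that eventually keeps the route stretch below $\sigma$ is $(K^2/4+o(1))/\ln^2D$, where $K=\int_0^{1-1/\sigma}\sqrt{(-\psi''/\psi')_+}\dd r$ and $\sigma=\infty$ stands for loop freedom. The gain schedule plays no role. Finite-time and fixed-time power laws thus tolerate amplitudes of order $1/\ln^2D$, while the linear law tolerates only $O(D^{-1/2})$. Among all continuous, nondecreasing, sign-preserving laws, the tolerance stays bounded away from zero exactly when $\psi$ has a flat segment in $(0,1-1/\sigma)$.
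\end{abstract}

\section{Introduction}
Shortest paths to a set of sources are characterized by Bellman's equation~\cite{bellman}, in which each node refers only to its neighbors. The distributed biased min-consensus (DBMC) protocol~\cite{zhang} turns this equation into a feedback system. Every node moves its distance estimate so as to reduce its own residual, and routes through the neighbor that currently looks best.

The accuracy of the estimates is well understood. Ultimate error bounds under persistent disturbances are known for the synchronous~\cite{mdb} and asynchronous~\cite{miller} discrete-time algorithms, and input-to-state stability in continuous time is studied in~\cite{mowang}. Convergence by a deadline was obtained in~\cite{mowang} with linear feedback and a gain that diverges at the deadline. The recent design~\cite{mqd} combines such a gain with a nonlinear two-power law. Both deadline results assume constant weights.

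Huang, Zhou and Mo~\cite{hzm} shifted attention from the estimates to the routes. They stop the disturbed linear protocol before the deadline, and show that it selects shortest paths if the accumulated disturbance is small compared with the gap between path lengths. In a hop-count network of depth $D$ with unit gap, their condition restricts the amplitude to $\eps<1/(2D+2)$. They ask how conservative the condition is. For exact identification on all graphs its order cannot be improved, since a constant disturbance above $1/(2D+1)$ reverses the ranking of two disjoint paths with $D$ and $D+1$ hops. That mistake, however, costs a single hop. The condition does not tell us when routes become much too long or run in loops, nor whether a better controller would prevent it.

This paper answers both questions for large networks. Let all nodes use the same feedback law $\psi$, and let $\eps^*(D,\sigma)$ be the largest amplitude for which every sufficiently late termination gives stretch below $\sigma\in(1,\infty]$, on all directed graphs with weights at least $1$ and depth at most $D$. For every law that is regular in the sense of Definition~\ref{def:regular}, Theorem~\ref{thm:main} shows that
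\begin{equation}
\lim_{D\to\infty}\eps^*(D,\sigma)\ln^2\!D=\frac14\bigg(\int_0^{1-\frac1\sigma}\!\!\sqrt{\Big(\frac{-\psi''}{\psi'}\Big)_{+}}\dd r\bigg)^{2},\label{eq:main}
\end{equation}
where $a_+=\max\{a,0\}$. Only the concave portions of the law contribute. The two-power law of~\cite{mqd} has a positive limit, whereas the linear law of~\cite{mowang,hzm} has $\eps^*=O(D^{-1/2})$ under any gain schedule. Theorem~\ref{thm:safe} supplies a termination time below the threshold. It also gives exact identification when the law has concave portions on both sides of the origin and the shortest paths are robust to constant perturbations. Theorem~\ref{thm:flat} drops smoothness and characterizes the laws whose tolerance does not vanish as $D\to\infty$.

Classical loop-free routing relies on additional coordination between nodes~\cite{dual,cobb}, which is absent here. For linear feedback, the square-root scale is familiar from residual estimates for perturbed nonexpansive flows~\cite{bravo}. Our proofs borrow from several other sources. The quantity we estimate is the burstiness of network calculus~\cite{cruz}, and its geometric decay resembles that of the potentials in gradient clock synchronization~\cite{llw}. We estimate it by maximizing over several times at once, as in viscosity proofs of semiconcavity~\cite{ishii}, with weights suggested by the extremals of the John--Nirenberg inequality~\cite{slavin}. The closest analytic results are the H\"older estimates for superlinear Hamilton--Jacobi equations with merely bounded coefficients~\cite{card,cc}. Our worst-case disturbance follows the idea, used for counterexamples in~\cite{cc}, of lowering the cost along one curve. To our knowledge, these works contain neither the constant in~\eqref{eq:main} nor a counterpart for min-consensus networks.

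Section~II sets up the problem, and Section~III contains the results. Section~IV evaluates them for particular laws, and Section~V concludes.

\section{Preliminaries}
\subsection{Graph Theory}
Let $G=(V,E)$ be a finite directed graph without self-loops, with weights $w_{ij}$ and out-neighbor sets $\mathcal N_i$. The nodes are split into nonempty sets $S_1$ of sources and $S_2$ of non-sources.

\begin{assumption}\label{ass:graph}
Every node can reach $S_1$, and $w_{ij}\ge1$ for all $(i,j)\in E$.
\end{assumption}
The bound on the weights only fixes the unit of length. A \emph{hop-count network} has all weights equal to $1$. For any positive weights, the distances $p_i$ to $S_1$ form the unique solution of
\begin{equation}
p_i=0\ \ (i\in S_1),\quad p_i=\min_{j\in\mathcal N_i}\{p_j+w_{ij}\}\ \ (i\in S_2).\label{eq:bellman}
\end{equation}

\begin{definition}
The minimizers in~\eqref{eq:bellman} are the true parents of $i$ and form the set $\mathcal P_i$. The depth of $G$ is $\max_ip_i$. We write $\mathcal G_D$ for the class of graphs that satisfy Assumption~\ref{ass:graph} and have depth at most $D$.
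\end{definition}

\subsection{Problem Statement}
Sources keep $x_i\equiv0$. Each $i\in S_2$ starts from an arbitrary real state and obeys
\begin{equation}
\begin{aligned}
\dot x_i(t)&=\eta(t)\,\psi(r_i(t)),\\
r_i(t)&=\min_{j\in\mathcal N_i}\{x_j(t)+w_{ij}+u_{ij}(t)\}-x_i(t)
\end{aligned}\label{eq:dbmc}
\end{equation}
on $[0,T_s)$, where $T_s\le\infty$. We call $r_i$ the \emph{residual}.

\begin{assumption}\label{ass:law}
The gain $\eta$ is continuous and positive, with $\int_0^{T_s}\eta=\infty$. The law $\psi:\mathbb R\to\mathbb R$ is continuous and nondecreasing, and $r\psi(r)>0$ for $r\neq0$.
\end{assumption}

\begin{assumption}\label{ass:dist}
The disturbances $u_{ij}$ are continuous and have amplitude $\eps\in(0,1/2]$, meaning that $|u_{ij}(t)|\le\eps$.
\end{assumption}

The protocol of~\cite{hzm} has $\psi(r)=r$ and a particular gain. The shortest path case of the nonlinear design in~\cite{mqd} also has the form~\eqref{eq:dbmc}.

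\begin{definition}
The minimizers in~\eqref{eq:dbmc} are the current parents of $i$ and form the set $\mathcal P_i(t)$. The stretch at time $t$ is $\infty$ if the edges $(i,j)$ with $i\in S_2$ and $j\in\mathcal P_i(t)$ contain a cycle. Otherwise, it is the largest ratio of the nominal length of a path along these edges, from some $i\in S_2$ to $S_1$, to the distance $p_i$.
\end{definition}
Stretch $1$ is correct identification in the sense of~\cite{hzm}, that is, $\mathcal P_i(t)\subset\mathcal P_i$ for all $i\in S_2$. Finite stretch is loop freedom.

\begin{definition}
Let $\sigma\in(1,\infty]$. An amplitude $\eps$ is tolerated at depth $D$ if, for every $G\in\mathcal G_D$ and every initial state, there is $\bar t<T_s$ such that the stretch is below $\sigma$ at every termination time $t_s\in[\bar t,T_s)$, under every disturbance of amplitude $\eps$. The threshold $\eps^*(D,\sigma)$ is the supremum of the tolerated amplitudes. We put $R_\sigma=1-1/\sigma$.
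\end{definition}

\begin{definition}\label{def:regular}
The law $\psi$ is regular if it is $C^2$ with $\psi'>0$ on $\mathbb R\setminus\{0\}$, and $1/\psi'$ has bounded variation on $(0,1]$. For a regular law and $R\ne0$, let
\begin{equation}
K(R)=\bigg|\int_0^R\sqrt{\big(-\psi''(r)/\psi'(r)\big)_+}\dd r\bigg|.
\end{equation}
\end{definition}
An infinite slope at the origin is allowed. The inverse $H=\psi^{-1}$ of a regular law satisfies $H''(\psi(r))=-\psi''(r)/\psi'(r)^3$, so
\begin{equation}
K(R)=\bigg|\int_0^{\psi(R)}\sqrt{(H''(v))_+}\dd v\bigg|.\label{eq:KH}
\end{equation}
For $R>0$, the function $H$ is $C^1$ on $[0,\psi(R)]$ and $H''$ is integrable there. Hence $K$ is finite and continuous on $(0,\infty)$.

\section{Main Results}
Assumptions~\ref{ass:graph}--\ref{ass:dist} are in force from now on. Regularity is assumed only where stated. Lemmas that are not proved in place are proved in the Appendix.

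\begin{remark}\label{re:time}
The substitution $t\mapsto\int_0^t\eta$ maps $[0,T_s)$ onto $[0,\infty)$, preserves Assumption~\ref{ass:dist}, and removes the gain from~\eqref{eq:dbmc}. Therefore $\eps^*$ does not depend on $\eta$. All lemmas and proofs use $\eta\equiv1$ and $T_s=\infty$.
\end{remark}

\subsection{Residual Bounds under Bounded Disturbances}
Let $G\in\mathcal G_D$ and $\chi=\max_i|x_i(0)-p_i|$. We begin with a coarse error bound, similar to~\cite[Theorem~1]{hzm}.

\begin{lemma}\label{lem:basic}
System~\eqref{eq:dbmc} has a unique forward solution, which is bounded uniformly in time and in the disturbance. Moreover:
\begin{enumerate}
\item[(a)] The maximum-norm distance between two solutions with the same disturbance is nonincreasing.
\item[(b)] $|x_i(t)-p_i|\le2\eps p_i$ for all $i$ and all $t\ge\tau_0$, where $\tau_0=\chi/\min\{\psi(\eps),-\psi(-\eps)\}$.
\item[(c)] Under a constant disturbance, $x(t)$ converges to the distance vector of the disturbed weights.
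\end{enumerate}
\end{lemma}

After time $\tau_0$, each state thus stays in an interval of length $B_0=4\eps D$. For a speed $v\ne0$ and $\tau\ge\tau_0$, define the \emph{burstiness}
\begin{equation}
B(\tau,v)=\sup\{x_i(t)-x_i(s)-v(t-s)\},
\end{equation}
where the supremum is over $i\in V$, $s\ge\tau$ and $t\ge\tau_0$ with $v(t-s)\ge0$. It lies in $[0,B_0]$ and is nonincreasing in $\tau$. On each of the half-lines $v>0$ and $v<0$, it is convex and nonincreasing in $|v|$.

If $i\in S_2$ and $j\in\mathcal P_i(s)$, then $x_j+w_{ij}+u_{ij}\ge x_i+r_i$ at all times, with equality at time $s$. Hence, for every $t$,
\begin{equation}
x_j(t)-x_j(s)\ge x_i(t)-x_i(s)+r_i(t)-r_i(s)-2\eps.\label{eq:key}
\end{equation}
A first consequence is that burstiness controls the residual.

\begin{lemma}\label{lem:res}
Let $R\ne0$, $v=\psi(R)$ and $\tau\ge\tau_0$. At all times after $\tau+B_0/|v|$, every $i\in S_2$ satisfies
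\[
\sgn(R)\,r_i\le|R|+B(\tau,v)+2\eps.
\]
\end{lemma}
\begin{proof}
Let $R>0$, and suppose that $r_i(t)>R$ at such a time $t$. While $r_i\ge R$ we have $\dot x_i\ge v$, and after $\tau_0$ this cannot last longer than $B_0/v$. So there is $s\in(\tau,t)$ with $r_i(s)=R$ and $r_i\ge R$ on $[s,t]$. Then $x_i(t)-x_i(s)\ge v(t-s)$, and~\eqref{eq:key} gives $r_i(t)-r_i(s)\le B(\tau,v)+2\eps$.

For $R<0$, call the given time $s$ and suppose that $r_i(s)<R$. There is likewise $t\in(\tau,s)$ with $r_i(t)=R$ and $r_i\le R$ on $[t,s]$. The last two inequalities hold as written.
\end{proof}

The next lemma is the core of the analysis. Its hypothesis says that Jensen's inequality for $\psi$ holds with a margin larger than the disturbance.

\begin{lemma}\label{lem:ladder}
Let $v_0,\dots,v_n$ be nonzero, of one sign, and increasing in modulus. Let $\rho_l$ be numbers such that $\psi(r)\ge v_l$ implies $r\ge\rho_l$. Given masses $\mu_l>0$, put $M_k=\sum_{l\le k}\mu_l$ and
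\[
\bar v_k=\frac1{M_k}\sum_{l\le k}\mu_lv_l,\qquad \bar\rho_k=\frac1{M_k}\sum_{l\le k}\mu_l\rho_l.
\]
Suppose that, for some $0\le k_0<n$ and $\delta>0$,
\begin{equation}
\psi(\bar\rho_k-2\eps)\ge\bar v_k+\delta,\qquad k_0<k\le n.\label{eq:jensen}
\end{equation}
If $\tau_1\ge\tau_0+B_0/|v_0|$ and $\tau_2=\tau_1+(B_0/\delta)\ln(M_n/M_{k_0})$, then
\begin{equation}
B(\tau_2,v_n)\le\frac{2M_{k_0}}{M_n}B(\tau_1,v_0).\label{eq:ladder}
\end{equation}
\end{lemma}
\begin{proof}
Write $\hat B=B(\tau_1,v_0)$ and $\pi(s)=M_n\hat Be^{-\delta(s-\tau_1)/B_0}$. Fix $T>\tau_1$ and maximize
\begin{gather*}
\Phi=\sum_{l=0}^n\mu_l\Delta_l-\pi(s),\\
\Delta_l=x_i(t_l)-x_i(s)-v_l(t_l-s),
\end{gather*}
over $i\in V$, $s\in[\tau_1,T]$ and $t_l\in[\tau_0,T]$ with $v_l(t_l-s)\ge0$. We claim that the maximum is at most $M_{k_0}\hat B$.

Suppose otherwise. At a maximizer, each $\Delta_l$ is maximal over the same range of $t_l$, so $\hat B\ge\Delta_0\ge\dots\ge\Delta_n\ge0$. Since $\Phi>0$, there is a last index $k$ with $\Delta_k>0$, and $i$ is not a source. From
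\[
M_{k_0}\hat B<\Phi\le M_k\hat B-\pi(s)
\]
we get $k>k_0$ and $\pi(s)<M_k\hat B$. The latter implies $s>\tau_1$. For $l>k$, set $t_l=s$ and let these times move with $s$. This does not change the value of $\Phi$.

For $l\le k$, the inequality $\Delta_l>0$ forces $0<|t_l-s|<B_0/|v_0|$, and so $t_l>\tau_0$. Thus any one of $s,t_0,\dots,t_k$ can be decreased slightly without violating the constraints, and the corresponding partial derivative of $\Phi$ is nonnegative. This gives $\dot x_i(t_l)\ge v_l$ for $l\le k$, and
\[
\dot x_i(s)\le\bar v_k+\frac{\delta\,\pi(s)}{B_0M_k}<\bar v_k+\delta.
\]
Therefore $r_i(t_l)\ge\rho_l$ and, by~\eqref{eq:jensen}, $r_i(s)<\bar\rho_k-2\eps$. Now replace $i$ by some $j\in\mathcal P_i(s)$ and keep all the times. By~\eqref{eq:key}, $\Phi$ increases by at least
\[
\sum_{l\le k}\mu_l\big(r_i(t_l)-r_i(s)-2\eps\big)>0.
\]
This contradiction proves the claim.

Finally, take all $t_l$ equal and $s\ge\tau_2$. Then $\Delta_l\ge\Delta_n$ and $\pi(s)\le M_{k_0}\hat B$, so $M_n\Delta_n\le2M_{k_0}\hat B$. As $T$ is arbitrary, \eqref{eq:ladder} follows.
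\end{proof}

Equally spaced speeds with geometric masses yield the following decay estimate.

\begin{lemma}\label{lem:decay}
Let $\psi$ be regular, $R\ne0$ and $0<\kappa<K(R)$. There are $\eps_0,C>0$, depending only on $\psi,R,\kappa$, such that for $\eps\le\eps_0$,
\[
B\big(\tau_0+CD/\sqrt\eps,\ \psi(R)\big)\le4\eps D\,e^{-\kappa/(2\sqrt\eps)}.
\]
\end{lemma}

\subsection{Route Quality under Early Termination}
We now convert the residual bounds into a termination rule.

\begin{theorem}\label{thm:safe}
Let $\psi$ be regular, $0<R<1$ and $0<\kappa<K(R)$. There are $\eps_0\in(0,(1-R)/7)$ and $C>0$, depending only on $\psi,R,\kappa$, with the following property. Suppose that $G\in\mathcal G_D$, $\eps\le\eps_0$, $2\sqrt\eps\ln D\le\kappa$, and
\begin{equation}
\int_0^{t_s}\eta(t)\dd t\ge\frac{\chi}{\min\{\psi(\eps),-\psi(-\eps)\}}+\frac{CD}{\sqrt\eps}.\label{eq:ts}
\end{equation}
Then the routes at $t_s$ are loop-free, with stretch at most
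\begin{equation}
\frac{1+2\eps}{1-R-7\eps}.\label{eq:stretch}
\end{equation}
Suppose in addition that $\kappa<K(-R)$, and that no constant change of the weights of $G$, by at most $R+7\eps$ each, creates a new true parent. Then $\mathcal P_i(t_s)\subset\mathcal P_i$ for all $i\in S_2$.
\end{theorem}
\begin{proof}
The bound in Lemma~\ref{lem:decay} is at most $4\eps$. After enlarging $C$, Lemma~\ref{lem:res} gives $r_i\le R+6\eps$ at the termination time. For a current parent $j$ of $i$, and since $w_{ij}\ge1$,
\[
x_i-x_j=w_{ij}+u_{ij}-r_i\ge(1-R-7\eps)w_{ij}>0.
\]
So there is no cycle. Summing along a route and using $x_i\le(1+2\eps)p_i$ gives~\eqref{eq:stretch}.

If $\kappa<K(-R)$, apply both lemmas to $-R$ as well, so that $|r_i|\le R+6\eps$. The constant weights $\hat w_{ij}=w_{ij}+u_{ij}(t_s)-r_i(t_s)$, $i\in S_2$, are positive and within $R+7\eps$ of $w_{ij}$. The vector $x(t_s)$ solves~\eqref{eq:bellman} for these weights, and the minimizers are the sets $\mathcal P_i(t_s)$. By hypothesis, they lie in $\mathcal P_i$.
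\end{proof}

At $\eps=\kappa^2/(4\ln^2D)$, the last term of~\eqref{eq:ts} is $O(D\ln D)$. Since the gain has a divergent integral, \eqref{eq:ts} is met strictly before $T_s$, while the gain is still finite.

\subsection{Worst-Case Networks}
We next show that the constant $K$ cannot be improved. The construction passes a rising front through a cascade of nodes, and the disturbances steepen it. Each node takes a minimum over shifted copies of the previous front. In effect this adds a convex function to $H$, which cancels the convex portions of $\psi$.

Let $0<R<R'$, and let $\psi$ be strictly increasing on $[0,R']$. Put $\nu=\psi(R')$, and let $H:[0,\nu]\to[0,R']$ be the inverse. Fix $\theta\in(0,1/2)$ and put $\eps'=(1-2\theta)\eps$. Suppose we are given a convex $F\in C^1[0,\nu]$ with $F(0)=F'(0)=0$, and a finite set $\mathcal A\subset[-A,A]^2$, such that
\begin{equation}
\Big|H(v)+\max_{(a,c)\in\mathcal A}(av-c)-F(v)\Big|\le\theta\eps\label{eq:approx}
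\end{equation}
on $[0,\nu]$. Define
\begin{align*}
Qy(t)&=\min_{(a,c)\in\mathcal A}\{y(t-a)+c\},\\
L(\xi)&=\max_{0\le v\le\nu}\{\xi v-F(v)\},\\
W(\xi,b)&=L(\xi-b)-L(\xi)+bL'(\xi),
\end{align*}
where $L'$ is the left derivative. The function $L$ is convex, vanishes for $\xi\le0$, and has slope $\nu$ for $\xi>F'(\nu)$. For $b\ge0$, the function $W(\xi,b)$ is continuous and nondecreasing in $b$, and is at most $b\nu$.

Let $\beta(\xi)$ be the largest $b\in[0,1]$ with $W(\xi,b)\le2\eps'$. This is a Borel function, and $\beta\ge\min\{1,2\eps'/\nu\}$. Put
\begin{equation}
\xi^*=F'(\nu)+\eps,\qquad\Lambda=\int_0^{\xi^*}\frac{\mathrm d\xi}{\beta(\xi)}.
\end{equation}

\begin{lemma}\label{lem:cascade}
There are an integer $1\le N\le C\eps^{-2}e^\Lambda$, continuous functions $u_k:\mathbb R\to[-\eps,\eps]$, and functions $y_0\equiv0,y_1,\dots,y_N$ on $\mathbb R$ that satisfy
\begin{equation}
\dot y_k=\psi(Qy_{k-1}+u_k-y_k),\qquad1\le k\le N,\label{eq:cascade}
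\end{equation}
and have two further properties. For all sufficiently negative $t$, every $u_k$ and $y_k$ is constant and every residual $Qy_{k-1}+u_k-y_k$ is zero. At some time, the residual of $y_N$ exceeds $R$. The constant $C$ depends only on $\theta$, $A$, $\nu$, $F'(\nu)$ and $\nu-\psi(R)$.
\end{lemma}

The shifts in $Q$ may be of either sign. They are realized by an ordinary network in which different nodes receive shifted copies of one disturbance.

\begin{lemma}\label{lem:network}
In the setting of Lemma~\ref{lem:cascade}, let $0<R_1\le\min\{R,1-\eps/2\}$, and put
\[
d=1-\eps/2-R_1,\qquad D_0=(2A+1)N+1/\eps+1.
\]
For each integer $m\ge1$ there is a hop-count network of depth at most $D_0+md$ with the following property. For every initial state and every sufficiently late $t_s$, some disturbance of amplitude $\eps$ makes the stretch at $t_s$ at least $m/(D_0+md)$. If $d=0$, the network can be chosen so that the stretch is $\infty$.
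\end{lemma}

It remains to estimate $\Lambda$.

\begin{lemma}\label{lem:Lambda}
Fix $F$ and $\theta$, and suppose that $F''$ is continuous and integrable on $(0,\nu]$. Then
\[
\limsup_{\eps\to0}\,2\sqrt{\eps'}\,\Lambda\le\int_0^\nu\sqrt{F''(v)}\dd v.
\]
\end{lemma}

\subsection{The Disturbance Threshold}
The bounds of the last two subsections have the same leading constant.

\begin{theorem}\label{thm:main}
For every regular law $\psi$ and every $\sigma\in(1,\infty]$,
\[
\lim_{D\to\infty}\eps^*(D,\sigma)\ln^2D=\tfrac14K(R_\sigma)^2.
\]
If, in addition, $\psi$ is convex on $[0,R']$ for some $R'>R_\sigma$, then $\eps^*(D,\sigma)=O(D^{-1/2})$. Both statements remain true when $\mathcal G_D$ is restricted to hop-count networks.
\end{theorem}
\begin{proof}
For $\kappa>0$, write $\eps_D=\kappa^2/(4\ln^2D)$.

If $\kappa<K(R_\sigma)$, choose $R\in(0,R_\sigma)$ with $K(R)>\kappa$. For large $D$, Theorem~\ref{thm:safe} applies to $\eps_D$, and~\eqref{eq:stretch} is below $\sigma$. So $\eps_D$ is tolerated.

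If $\kappa>K(R_\sigma)$, choose $R'>R_\sigma$ and $\theta$ such that $K(R')<\kappa\sqrt{1-2\theta}$. Define $F$ by $F''=(H'')_+$ and $F(0)=F'(0)=0$. Then $F-H$ is convex and $C^1$ on $[0,\nu]$. Finitely many of its tangent lines give~\eqref{eq:approx}, and their coefficients are bounded by a number $A$ independent of $\eps$. For small $\eps$, apply Lemmas~\ref{lem:cascade} and~\ref{lem:network} as follows.
\begin{itemize}
\item If $\sigma=\infty$, take $R=1$ and $R_1=1-\eps/2$, so that $d=0$.
\item If $\sigma<\infty$, fix $R=R_1\in(R_\sigma,\min\{R',1\})$ and take $m=\lceil\sigma D_0/(1-\sigma(1-R))\rceil$. Since $d\le1-R$, we have $m/(D_0+md)\ge\sigma$.
\end{itemize}
In either case, $\eps$ is not tolerated on a hop-count network of depth at most $D(\eps)=C'\eps^{-2}e^\Lambda$, where $C'$ is independent of $\eps$. By Lemma~\ref{lem:Lambda} and~\eqref{eq:KH},
\[
\limsup_{\eps\to0}\,2\sqrt\eps\ln D(\eps)\le\frac{K(R')}{\sqrt{1-2\theta}}<\kappa.
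\]
Hence $D(\eps_D)\le D$ for large $D$, and $\eps_D$ is not tolerated. This proves the limit.

If $\psi$ is convex on $[0,R']$, the same construction has $F\equiv0$. Then $\Lambda\le\eps\max\{1,\nu/(2\eps')\}=O(1)$, and $D(\eps)=O(\eps^{-2})$.
\end{proof}

\begin{remark}
If $\psi$ is concave on $[0,R']$, then $F-H$ is linear and $\mathcal A$ can be a single point. The network that produces a loop then consists of two directed lines leading to the source, with their far ends joined in both directions.
\end{remark}

Theorem~\ref{thm:main} shows that no regular law tolerates a fixed amplitude on all networks. The last result identifies the laws that do.

\begin{theorem}\label{thm:flat}
Let $\psi$ satisfy Assumption~\ref{ass:law}, and let $\sigma\in(1,\infty]$. Then $\inf_D\eps^*(D,\sigma)>0$ if and only if $\psi$ is constant on a nondegenerate subinterval of $(0,R_\sigma)$.
\end{theorem}
\begin{proof}
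Suppose that $\psi=v>0$ on $[R,R_2]$, where $0<R<R_\sigma$. Let $2\eps<R_2-R$ and $R+7\eps<1$. For small $\theta>0$, use Lemma~\ref{lem:ladder} with $n=1$, $k_0=0$ and
\begin{align*}
(v_0,\rho_0,\mu_0)&=(v/2,\ 0,\ \theta),\\
(v_1,\rho_1,\mu_1)&=((1+\theta/4)v,\ R_2,\ 1-\theta).
\end{align*}
Here $\bar v_1\le(1-\theta/4)v$ and $\bar\rho_1-2\eps\ge R$, so~\eqref{eq:jensen} holds with $\delta=\theta v/4$. By monotonicity and convexity of $B$,
\[
B(\tau_2,v)\le B(\tau_2,\bar v_1)\le\theta B_0+B(\tau_2,v_1)\le3\theta B_0.
\]
For $\theta\le1/(3D)$, this is at most $4\eps$. As in the proof of Theorem~\ref{thm:safe}, the stretch is at most~\eqref{eq:stretch} after a time that does not depend on the disturbance. For small $\eps$ this bound is below $\sigma$, whatever the value of $D$.

Conversely, suppose that $\psi$ is strictly increasing on $[0,R_\sigma]$, and fix any sufficiently small $\eps$. Take $R'=R_\sigma$ and $\theta=1/4$. Choose a polynomial $\tilde H$ within $\eps/8$ of $H$, and let $F(v)=hv^2$ with $h>0$ so large that $F-\tilde H$ is convex on $[0,\nu]$. Tangent lines of $F-\tilde H$ give~\eqref{eq:approx}.

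If $\sigma=\infty$, take $R=R_1=1-\eps/2$, so that $d=0$. Otherwise take $R=R_1=R_\sigma-\eps/4$, so that $d<1/\sigma$, and let $m$ be large. By Lemmas~\ref{lem:cascade} and~\ref{lem:network}, there is a depth at which $\eps$ is not tolerated.
\end{proof}

\section{Examples}
We evaluate the results analytically for five laws. The first four are regular.

\emph{Linear law.} The law $\psi(r)=r$ of~\cite{mowang,hzm} is convex. Disturbances of order $D^{-1/2}$ can therefore create a loop at any sufficiently late termination time, for every gain schedule.

\emph{Finite-time law.} For $\psi(r)=\sgn(r)|r|^\alpha$ with $0<\alpha<1$, we have $K(R)=2\sqrt{(1-\alpha)R}$ for $R>0$. Hence
\[
\eps^*(D,\sigma)\sim\frac{(1-\alpha)(1-1/\sigma)}{\ln^2D}.
\]
A loop now requires depth $\exp\big((1+o(1))\sqrt{(1-\alpha)/\eps}\big)$, whereas depth $O(\eps^{-2})$ suffices for the linear law.

\emph{Fixed-time law.} The design~\cite{mqd} uses $\psi(r)=\sgn(r)(c_1|r|^{\alpha_1}+c_2|r|^{\alpha_2})$ with $c_1,c_2>0$ and $0<\alpha_1<1<\alpha_2$. With $z=c_2\alpha_2r^{\alpha_2-\alpha_1}/(c_1\alpha_1)$, we find for $r>0$ that
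\[
-\frac{\psi''(r)}{\psi'(r)}=\frac{1-\alpha_1-(\alpha_2-1)z}{r(1+z)}.
\]
The threshold again has order $1/\ln^2D$, and the second power strictly lowers its constant. If the positive inflection point $r_0$ of $\psi$ is below $1$, then $K$ is constant on $[r_0,1]$. In that case, stretch $1/(1-r_0)$ and loops have asymptotically the same threshold.

\emph{Exponential law.} Consider regular laws that are concave on $[0,1]$ and satisfy $\psi'(0^+)/\psi'(1)\le\Gamma$, where $\Gamma>1$. The Cauchy--Schwarz inequality gives
\[
K(1)^2\le\int_0^1\frac{-\psi''}{\psi'}\dd r\le\ln\Gamma.
\]
Equality holds for $\psi(r)=1-\Gamma^{-r}$, which therefore has the best asymptotic loop threshold in this class. It also has $K(-R)=K(R)$, so the exact identification part of Theorem~\ref{thm:safe} applies to it.

\emph{Saturated law.} For $\psi(r)=\min\{r,R\}$ with $R>0$ and $R+7\eps<1$, the proof of Theorem~\ref{thm:flat} gives the eventual bound~\eqref{eq:stretch} on every graph. The price is that estimates cannot rise faster than $\eta R$.

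\section{Conclusion}
The disturbance amplitude under which a terminated DBMC protocol delivers usable routes depends on the shape of the feedback law and not on the gain schedule. For regular laws, its coefficient of $1/\ln^2D$ is given by the curvature integral~\eqref{eq:main}. Among continuous nondecreasing laws, a flat segment in $(0,R_\sigma)$ is necessary and sufficient for a tolerance independent of depth.

These results are asymptotic, and the constants in the termination rule have not been optimized. They concern the worst case over directed graphs and over disturbances with no bound on their rate of change. When $K(R_\sigma)=0$, we have proved only upper bounds on the threshold. Sharp estimates at moderate depth, and laws that differ between nodes, are left open.

\appendix

\textbf{Proof of Lemma~\ref{lem:basic}:}
Local solutions exist by Peano's theorem. Write $r_i[z]$ for the residual evaluated at a vector $z$. Call a locally Lipschitz $z(t)$ an upper barrier if $z_i\ge0$ on $S_1$ and $\dot z_i\ge\psi(r_i[z])$ almost everywhere for $i\in S_2$.

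Let $z$ be an upper barrier, and put $f=\max_i(x_i-z_i)$. At almost every time with $f>0$, we have $\dot f=\dot x_i-\dot z_i$ for a maximizing $i$. This node lies in $S_2$ and has $r_i[x]\le r_i[z]$, so $\dot f\le0$. Thus $x\le z$ persists once it holds. The symmetric statement holds for lower barriers. Using a second solution plus or minus a constant as a barrier proves (a) and uniqueness.

For $0<\delta\le1-\eps$, put $c=\min\{\psi(\delta),-\psi(-\delta)\}$ and
\[
z_i^\pm(t)=\big(1\pm(\eps+\delta)\big)p_i\pm(\chi-ct)_+.
\]
A true parent $j$ gives $r_i[z^+]\le\eps-(\eps+\delta)w_{ij}\le-\delta$. Since $p_j-p_i\ge-w_{ij}$ for every neighbor $j$, we also have $r_i[z^-]\ge\delta$. As $|\dot z_i^\pm|\le c$, these are barriers, and $z^-\le x\le z^+$. This gives boundedness and global existence. The choice $\delta=\eps$ gives (b).

For (c), absorb the constant disturbance into the weights, and rescale length so that the weights are at least $1$. The rescaled law still satisfies Assumption~\ref{ass:law}. Use the same barriers with $\eps=0$ and arbitrarily small $\delta$.\hfill$\square$

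\medskip
\textbf{Proof of Lemma~\ref{lem:decay}:}
By~\eqref{eq:KH} and continuity of $H''$, there are finitely many disjoint compact intervals $I$ strictly between $0$ and $\psi(R)$, and numbers $h_I>0$, such that $H''\ge h_I$ on $I$ and $\sum_I|I|\sqrt{h_I}>\kappa$. Choose $q>1$ so close to $1$ that
\begin{equation}
\frac{\ln q}{q(q-1)}\sum_I|I|\sqrt{h_I}>\kappa.\label{eq:q}
\end{equation}
As $k\to\infty$, the variance of the distribution proportional to $q^l$ on $\{0,\dots,k\}$ tends to $q/(q-1)^2$, the variance of a geometric distribution. So it is at least $(q-1)^{-2}$ for all $k>k_0$, where $k_0$ depends only on $q$.

Fix $I$, and put $d=2q(q-1)\sqrt{\eps/h_I}$ and $n=\lfloor|I|/d\rfloor$. For small $\eps$ we have $n>k_0$. Let $v_0,\dots,v_n\in I$ have spacing $d$, starting at the endpoint nearest to zero. Take $\rho_l=H(v_l)$ and $\mu_l=q^l$. For $k>k_0$, strong convexity gives
\[
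\bar\rho_k-H(\bar v_k)\ge\frac{h_I}2\cdot\frac{d^2}{(q-1)^2}=2q^2\eps.
\]
Both $\bar\rho_k$ and $H(\bar v_k)$ lie in $H(I)$. Hence~\eqref{eq:jensen} holds with $\delta=2(q^2-1)\eps\min_{H(I)}\psi'$.

By Lemma~\ref{lem:ladder}, passing from the near endpoint of $I$ to the far one multiplies the burstiness by at most
\[
2M_{k_0}q^{-n}\le2qM_{k_0}\exp\Big(-\frac{\ln q}{q(q-1)}\cdot\frac{|I|\sqrt{h_I}}{2\sqrt\eps}\Big).
\]
The waiting time is at most $B_0/|v_0|+(B_0/\delta)\ln M_n=O(D/\sqrt\eps)$. Start from $B\le B_0$ and treat the intervals in order of distance from zero, using monotonicity of $B$ between them. For small $\eps$, the strict inequality~\eqref{eq:q} absorbs the fixed number of factors $2qM_{k_0}$.\hfill$\square$

\medskip
\textbf{Proof of Lemma~\ref{lem:cascade}:}
Put
\[
A_1=A+F'(\nu)+1,\quad\lambda=\frac{A_1^2}{2\theta\eps},\quad\omega=\lambda\nu^2+2\eps.
\]
Let $\ell_1$ be the least integer with $\ell_1\eps(\nu-\psi(R))>\omega$. Let $\ell_0=\lceil\ell_1e^\Lambda\rceil$ and $N=\ell_0-\ell_1$. Then $N$ obeys the stated bound. For real $k\in[0,N]$, write $\ell=\ell_0-k$.

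\emph{Step 1: A curve.} Define $\xi(k)$ by
\[
\int_0^{\xi(k)}\frac{\mathrm d\xi}{\beta(\xi)}=\min\{\ln(\ell_0/\ell),\Lambda\}.
\]
This function is Lipschitz, with $\xi(0)=0$ and $\xi(N)=\xi^*$. Almost everywhere, $b=\ell\xi'(k)$ equals $\beta(\xi(k))$ before $\xi$ reaches $\xi^*$, and equals $0$ afterwards. Put
\[
\gamma(k)=-\ell\xi(k),\qquad J(k)=\eps'k-\ell L(\xi(k)).
\]
Almost everywhere, $\gamma'=\xi-b$ and
\[
J'=\eps'+L(\gamma')-W(\xi,b)\ge L(\gamma')-\eps'.
\]
For an integer $k\ge1$, put $g_k=\gamma(k)-\gamma(k-1)$. Then $|g_k|\le F'(\nu)+1$. By Jensen's inequality and the definition of $L$, every $v\in[0,\nu]$ satisfies
\begin{equation}
J(k)-J(k-1)\ge L(g_k)-\eps'\ge g_kv-F(v)-\eps'.\label{eq:J}
\end{equation}

\emph{Step 2: Two barriers.} Let $\phi(z)=\max_{0\le v\le\nu}\{vz-\lambda v^2/2\}$, and define
\begin{align*}
\yl_k(t)&=\eps'k+\min_{0\le v\le\nu}\{vt+\ell F(v)+\lambda v^2/2\},\\
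\yu_k(t)&=J(k)+\phi(t-\gamma(k))+\omega.
\end{align*}
Both are $C^1$ in $t$. Their derivatives are the optimizing values of $v$, and $\phi'$ is $(1/\lambda)$-Lipschitz. Also $\yl_0\le0\le\yu_0$.

The function $X_k(t)=\eps'k-\ell L(-t/\ell)$ has slopes in $[0,\nu]$, equals $J(k)$ at $\gamma(k)$, and satisfies $X_k\le\yl_k\le X_k+\lambda\nu^2/2$. Since $\phi(z)\ge\nu z_+-\lambda\nu^2/2$, it follows that
\begin{equation}
\yl_k+2\eps\le\yu_k.\label{eq:order}
\end{equation}

Let $(a,c)\in\mathcal A$ and $v=\dot{\yl}_k(t)$. The expression minimized in $\yl_k(t)$ is $\lambda$-strongly convex. To obtain the one in $\yl_{k-1}(t-a)$, we add the $A_1$-Lipschitz function $v'\mapsto F(v')-av'$. As $A_1^2/(2\lambda)=\theta\eps$,
\[
\yl_{k-1}(t-a)\ge\yl_k(t)+F(v)-av-\eps'-\theta\eps.
\]
Next let $v=\dot{\yu}_k(t)$ and $z=t-\gamma(k)$. Since $|g_k-a|\le A_1$, we have $\phi(z+g_k-a)\le\phi(z)+(g_k-a)v+\theta\eps$. Together with~\eqref{eq:J}, this gives
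\[
\yu_{k-1}(t-a)\le\yu_k(t)+F(v)-av+\eps'+\theta\eps.
\]
Add $c$ to both inequalities, minimize over $\mathcal A$, and use~\eqref{eq:approx}. We obtain
\begin{equation}
\begin{aligned}
\yl_k+H(\dot{\yl}_k)&\le Q\yl_{k-1}+\eps,\\
\yu_k+H(\dot{\yu}_k)&\ge Q\yu_{k-1}-\eps.
\end{aligned}\label{eq:subsuper}
\end{equation}

\emph{Step 3: A solution between the barriers.} Suppose that $\yl_{k-1}\le y_{k-1}\le\yu_{k-1}$, and that $y_{k-1}$ is constant near $-\infty$. This holds for $y_0$. Set
\[
f_k=\max\{Qy_{k-1}-\eps,\ Q\yl_{k-1}+\eps\}
\]
and $u_k=f_k-Qy_{k-1}$. The operator $Q$ is monotone and commutes with adding constants. Hence $|u_k|\le\eps$ and, by~\eqref{eq:order},
\[
Q\yl_{k-1}+\eps\le f_k\le Q\yu_{k-1}-\eps.
\]
Since $\yl_{k-1}(t)\to-\infty$ as $t\to-\infty$, both $f_k$ and $u_k$ are constant near $-\infty$. Let $y_k=f_k$ there, and continue it by $\dot y_k=\psi(f_k-y_k)$, which is~\eqref{eq:cascade}. The solution always moves towards $f_k$, so it exists for all time.

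By~\eqref{eq:subsuper}, $\dot{\yl}_k\le\psi(f_k-\yl_k)$ and $\dot{\yu}_k\ge\psi(f_k-\yu_k)$. Near $-\infty$ we have $\yl_k\le y_k$. There $\yu_k$ is constant, so~\eqref{eq:subsuper} also gives $\yu_k\ge f_k=y_k$. The right-hand side $\psi(f_k-y)$ is nonincreasing in $y$, so $\yl_k\le y_k\le\yu_k$ for all time. This completes the induction.

\emph{Step 4: The final slope.} Let $t_1=\gamma(N)=-\ell_1\xi^*$ and $t_2=t_1+\ell_1\eps$. The function $X_N$ has slope $\nu$ on $[t_1,t_2]$. Therefore
\begin{align*}
y_N(t_2)-y_N(t_1)&\ge X_N(t_2)-J(N)-\omega\\
&=\nu\ell_1\eps-\omega>\psi(R)(t_2-t_1).
\end{align*}
At some time $\dot y_N>\psi(R)$, and there the residual exceeds $R$.\hfill$\square$

\medskip
\textbf{Proof of Lemma~\ref{lem:network}:}
For $Z\ge AN+1/\eps$ we build a block with unit weights. Its nodes are the triples $(k,a,c)$, where $0\le k\le N$ and $(a,c)$ is a sum of $N-k$ elements of $\mathcal A$, with repetitions allowed. Its root is $(N,0,0)$.

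For $k\ge1$ and each $(a',c')\in\mathcal A$, node $(k,a,c)$ has an edge to $(k-1,a+a',c+c')$ with disturbance $u_k(t-a)$. Node $(0,a,c)$ is joined to a common source by a private directed path of $\lceil c+Z\rceil$ edges. Constant disturbances give each of these edges the weight $(c+Z)/\lceil c+Z\rceil$, which lies in $[1-\eps,1]$ because $c+Z\ge1/\eps$.

With the private paths at equilibrium, \eqref{eq:cascade} shows that
\[
x_{(k,a,c)}(t)=y_k(t-a)+c+k+Z
\]
solves~\eqref{eq:dbmc} on the block. The root has the residual of $y_N$. Every node is within $(A+1)N+Z+1$ hops of the source.

Take blocks with $Z=AN+1/\eps+nd$ and roots $o_n$, for $n=0,\dots,m$. Add the links $(o_n,o_{n-1})$ with unit weight and disturbance $-\eps/2$. If $d=0$, also add such a link $(o_0,o_1)$. The depth is at most $D_0+md$.

The link leaving $o_n$ contributes the value $x_{o_n}+R_1$ to the minimum in~\eqref{eq:dbmc}. So the block solutions solve the whole network up to the first time $t^*$ at which the residual of $y_N$ equals $R_1$. At $t^*$, each link ties with the best edge of its root inside the block. Call this the reference solution. Near $-\infty$, its disturbance is constant and its residuals vanish, so it equals the distance vector of the disturbed weights.

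Now take any initial state, and translate the reference solution and its disturbance so that $t^*=t_s$. If $t_s$ is large, Lemma~\ref{lem:basic}(c) and (a) show that the actual state at $t_s$ is within $\eps/16$ of the reference.

Finally, lower the link disturbances continuously to $-\eps$ during a short interval ending at $t_s$. Velocities are bounded uniformly in the disturbance. So, if the interval is short enough, the state at $t_s$ stays within $\eps/8$ of the reference. Each link has gained an advantage of $\eps/2$, and it now leads to the unique current parent of its root. The route from $o_m$ has at least $m$ edges, while $p_{o_m}\le D_0+md$. If $d=0$, the roots $o_0$ and $o_1$ form a loop.\hfill$\square$

\medskip
\textbf{Proof of Lemma~\ref{lem:Lambda}:}
Fix $\rho>0$, and let $\eps$ be so small that $b=\rho\sqrt{\eps'}\le1$. If $\beta(\xi)<b$, then
\[
2\eps'=W(\xi,\beta(\xi))\le\beta(\xi)\big(L'(\xi)-L'(\xi-b)\big).
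\]
So, for every $\xi$,
\[
\frac1{\beta(\xi)}\le\min\Big\{\frac1{\beta(\xi)},\frac1b\Big\}+\frac{L'(\xi)-L'(\xi-b)}{2\eps'}.
\]
The last numerator is nonnegative and has integral $b\nu$ over $\mathbb R$. Integrate over $[0,\xi^*]$, and substitute $\xi=F'(v)$ on $[0,F'(\nu)]$. This gives
\begin{align*}
2\sqrt{\eps'}\Lambda\le{}&\int_0^\nu\min\Big\{\frac{2\sqrt{\eps'}}{\beta(F'(v))},\frac2\rho\Big\}F''(v)\dd v\\
&+\frac{2\eps}\rho+\rho\nu.
\end{align*}

Let $v\in(0,\nu)$ with $F''(v)>0$. Then $L$ is $C^2$ near $F'(v)$, and $L''(F'(v))=1/F''(v)$. Hence $W(F'(v),z)\sim z^2/(2F''(v))$ as $z\to0$, and $\beta(F'(v))\sim2\sqrt{\eps'F''(v)}$ as $\eps\to0$. The integrand therefore has a pointwise limit of at most $\sqrt{F''(v)}$. It vanishes where $F''=0$, and it is dominated by $2F''/\rho$. Apply dominated convergence, and then let $\rho\to0$.\hfill$\square$

\end{document}
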